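# Butterfly Sparse Matrix Factorizations in the Operator Norm: Two Factors Are Tractable, Three Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse factorization $Z\approx X^{(1)}\cdots X^{(J)}$ serves to apply $Z$ quickly to vectors, so its worst-case error is measured by the operator norm. The known quasi-optimality guarantees for butterfly factorizations concern the Frobenius norm, and lose a factor $\sqrt N$ when transferred to the operator norm. We show that the operator-norm problem changes nature between two and three factors. With two factors, that is, for Monarch and bounded-rank block low-rank matrices, a deterministic polynomial-time algorithm finds factors with the prescribed supports whose error is within a *constant* factor of the optimum. With three factors, and for the butterfly structure with $\log_2N$ factors, every constant ratio is NP-hard. The ratio $N^{c/\log\log N}$ is impossible under the exponential time hypothesis, even if the rank of the output may grow by the same factor. Unconditionally, a matrix can be polynomially farther from the butterfly structure than from each of its two-layer relaxations. The hardness requires ill-conditioning: near a butterfly matrix of condition number $\kappa$, the hierarchical method loses only a factor $O(\kappa^2\log N)$.

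## 1. Introduction

Finding a fast algorithm for a matrix $Z\in\mathbb C^{N\times N}$ often amounts to replacing it by a product of sparse factors with prescribed supports. The largest error that this replacement causes on a unit input vector is the operator norm $\|\cdot\|$ of the difference. This leads to the problem

$$\min\ \|Z-X^{(1)}\cdots X^{(J)}\|\quad\text{subject to}\quad \operatorname{supp}(X^{(\ell)})\subseteq S^{(\ell)},\ \ 1\le \ell\le J. \tag{1.1}$$

The *butterfly* supports, which are those of the fast Fourier transform, are used both for oscillatory operators [17] and in machine learning [8, 9]. Zheng, Riccietti and Gribonval [23] proved that exact butterfly factorizations can be recovered by successive two-layer factorizations, each computed by singular value decompositions (SVDs) of blocks. They asked whether this hierarchical method is stable, and whether one can project an arbitrary matrix onto the butterfly structure.

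In the Frobenius norm, the two-layer problem is solved exactly by blockwise SVD, and the multi-layer problem can be approximated within $O(\sqrt{\log N})$ [16, 20]. For (1.1), this only gives the ratio $O(\sqrt{N\log N})$. The loss is real: small errors in many blocks can add up along one input vector, so that blockwise SVD is off by a factor of order $\sqrt N$ even with two factors (Example 2.2).

We remove this loss for two factors, and prove that an almost polynomial loss is unavoidable from three factors on. In the operator norm, the multi-layer problem therefore does not reduce to the two-layer one, unless further assumptions are made. We also show that good conditioning is a sufficient assumption.

### 1.1. Related work

**Butterfly approximation.** The first quasi-optimality theorem is due to Le, Zheng, Riccietti and Gribonval [16]. Persson, Beckman, Chen, Halikias and Musco [20] obtained the same order by a recursive method and treated matrix-free access. Both analyses use the additivity of the squared Frobenius norm over blocks. We know of no earlier operator-norm ratio better than order $\sqrt N$ for butterfly or Monarch matrices, and of no earlier inapproximability result for (1.1) with butterfly supports.

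**Structured approximation in the operator norm.** For Kronecker products, Dressler, Uschmajew and Chandrasekaran [10] showed that the SVD solution is suboptimal in this norm, and proposed alternating semidefinite programs. Random sparsification with a small operator-norm error goes back to Achlioptas and McSherry [1]. Theorem 2.4 combines that idea with a relaxation of rank constraints in the style of [4].

**Matrix discrepancy.** Our two-layer algorithm uses a signing theorem of Kadison–Singer type. Existence results are in [19, 15, 7]. Polynomial-time algorithms were found recently, by Ezeunala and Jiang [11] and Kathuria [14] among others. Higher-rank versions with a logarithmic dependence on the rank appear in [14, 3]. We claim no novelty for the version used here (Lemma 2.6). Its self-contained proof follows the idea of [11, 14]: a resolvent potential with a concave variance term always has a descent direction.

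**Hardness of covering problems.** Our reduction starts from constraint systems in which a few assignments cover all accepted pairs of answers. This device is due to Feige and Kilian [13], and we use the colouring game of [12]. The passage from such systems to matrix approximation is new.

### 1.2. Summary

The paper makes four contributions.

1. For two factors with bounded block ranks, we give a constant-factor algorithm that respects the supports exactly (Theorem 2.3). For arbitrary ranks, we reach the ratio $1+\delta$ with a logarithmic increase of the ranks (Theorem 2.4).
2. We prove almost polynomial inapproximability for three factors and for the butterfly structure (Theorem 3.3).
3. We prove that the complementary low-rank property is unstable in the operator norm, by a polynomial factor (Theorem 3.9).
4. We prove that the hierarchical method is stable in this norm near well-conditioned butterfly matrices (Theorem 3.2).

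Section 2 treats two layers, Section 3 treats several layers, and Section 4 lists open questions. The technical proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\langle A,B\rangle=\operatorname{tr}(A^*B)$, and $\operatorname{dist}(Z,\mathcal C)=\inf_{B\in\mathcal C}\|Z-B\|$. The all-ones matrix of size $m$ is $\mathbf 1_m$. The symbols $\otimes,\oplus,\odot$ denote the Kronecker product, direct sum and entrywise product. Algorithms are described in exact arithmetic. On rational inputs, polynomially many bits of precision suffice in the eigenvalue computations and semidefinite programs.

## 2. Approximation in two-layer sparse matrix factorization

**Definition 2.1 (Two-layer class).** Fix a partition of the rows and a partition of the columns. A *block* $v=(i,j)$ consists of the $i$-th row group and the $j$-th column group, and $B_v$ is the corresponding submatrix of $B$. Given integers $0\le r_v\le r$, with $r\ge1$, let
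$$\mathcal M=\{B\in\mathbb C^{N\times N}:\operatorname{rank}B_v\le r_v\text{ for all }v\}.$$

These are the products $XY^\top$ in which, for each $v=(i,j)$, $r_v$ columns of $X$ are supported on row group $i$ and the matching columns of $Y$ on column group $j$. This covers Monarch matrices [8], block low-rank matrices [2], and the two-layer butterfly problems of [23].

**Example 2.2 (Failure of blockwise SVD).** Take $p\times p$ blocks of size $p+1$, with basis $e_0,\dots,e_p$ and $r_v=1$. Let
$$Z_{ij}=(e_0+e_j)(e_0+e_i)^\top+e_je_i^\top .$$
The terms $e_je_i^\top$ form a partial permutation matrix, so $\operatorname{dist}(Z,\mathcal M)\le1$. The nonzero part of every block is $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Truncating its SVD leaves the residual $(5-\sqrt5)/10>1/4$ in position $(0,0)$. The total error thus contains a constant $p\times p$ submatrix of norm greater than $p/4$, while $N=p(p+1)$.

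**Theorem 2.3.** *There is an absolute constant $C$ such that, for every fixed $r$, a deterministic polynomial-time algorithm computes from any $Z$ a matrix $B\in\mathcal M$ with*
$$\|Z-B\|\le C\,r^{3/2}\operatorname{dist}(Z,\mathcal M).$$

The degree of this polynomial depends on $r$. The next result, proved in Appendix C, allows unbounded ranks.

**Theorem 2.4.** *Given $Z$, the ranks $r_v$ and $0<\delta<1$, a randomized algorithm polynomial in the input size and $1/\delta$ computes, with probability at least $1/2$, a matrix $B$ such that*
$$\|Z-B\|\le(1+\delta)\operatorname{dist}(Z,\mathcal M),\qquad \operatorname{rank}B_v=O(r_v\delta^{-2}\log N)\ \text{ for all }v.$$

We first normalize the problem. Let $T\in\mathcal M$ be the blockwise truncated SVD of $Z$, and let $\varepsilon_0=\max_v\|Z_v-T_v\|$. Then $\varepsilon_0\le\operatorname{dist}(Z,\mathcal M)\le N\varepsilon_0$. If $\varepsilon_0=0$, we return $T$. Otherwise we try a geometric sequence of guesses for the distance, with ratio $2$ or $1+\delta$, and keep the best admissible output. After rescaling, it suffices to bound the error under the assumption
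$$\|Z-M\|\le1\quad\text{for some unknown }M\in\mathcal M. \tag{2.1}$$
In that case $\|Z_v-T_v\|\le1$. Also, $M_v-T_v$ has rank at most $2r$ and norm at most $2$, so $\|M_v-T_v\|_F^2\le8r$.

Call $A$ a *candidate* for block $v$ if $\operatorname{rank}A\le r_v$ and $\|A-T_v\|_F^2\le9r$. Let $\Delta$ be the $N\times N$ matrix equal to $Z_v-A$ on block $v$ and to zero elsewhere. With $b=4\sqrt r$, put
$$E_v(A)=\begin{pmatrix}0&\Delta\\ \Delta^*&0\end{pmatrix},\qquad H_v(A)=E_v(A)\oplus b^{-1}E_v(A)^2 .$$
Both matrices have norm at most $b$.

The key observation is that the optimum controls both the sum of the block errors and the sum of their squares. The matrix $\sum_vE_v(M_v)$ has norm $\|Z-M\|$. The matrix $\sum_vE_v(M_v)^2$ is block diagonal, and its blocks are principal submatrices of $(Z-M)(Z-M)^*$ or $(Z-M)^*(Z-M)$. Hence
$$H^\star:=\sum_vH_v(M_v)\quad\text{satisfies}\quad\|H^\star\|\le1. \tag{2.2}$$

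We will first achieve a similar bound with an *average* of candidates in each block. The bound on the squares then allows us to round each average to one candidate. The two steps rely on the following lemmas, proved in Appendices A and B.

**Lemma 2.5.** *Fix $r$. Given a Hermitian matrix $R$ and $\eta>0$, one can compute in polynomial time a candidate $A$ for block $v$ such that $\langle R,H_v(A)\rangle\le\langle R,H_v(A')\rangle+\eta$ whenever $\operatorname{rank}A'\le r_v$ and $\|A'-T_v\|_F^2\le8r$.*

**Lemma 2.6.** *Given Hermitian matrices $D_1,\dots,D_n$ of rank at most $k$, one can compute in deterministic polynomial time signs $x_i\in\{\pm1\}$ with*
$$\Big\|\sum_ix_iD_i\Big\|\le200\sqrt k\,\Big\|\sum_iD_i^2\Big\|^{1/2}.$$

*Proof of Theorem 2.3.*

**Averaging.** We use Blackwell's approachability iteration [6]. Set $S_0=0$. Given $S_k$, obtain $\bar S_k$ by clipping its eigenvalues to $[-k,k]$. This is the Frobenius projection onto the operator-norm ball of radius $k$. Put $R_k=S_k-\bar S_k$.

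Apply Lemma 2.5 to every block, with $R=R_k$ and $\eta=N^{-2}$, to get candidates $A_{v,k}$. Set
$$H^{(k)}=\sum_vH_v(A_{v,k}),\qquad S_{k+1}=S_k+H^{(k)}.$$
There are at most $N^2$ blocks, so
$$\langle R_k,H^{(k)}-H^\star\rangle\le1,\qquad \|H^{(k)}-H^\star\|_F\le\Lambda:=4bN^{5/2}.$$
By (2.2), $\bar S_k+H^\star$ lies in the ball of radius $k+1$. Therefore
$$\|R_{k+1}\|_F^2\le\|R_k+H^{(k)}-H^\star\|_F^2\le\|R_k\|_F^2+2+\Lambda^2 .$$
Let $n$ be the least power of two with $n\ge\Lambda^2+2$. Then $\|S_n\|\le n+\|R_n\|_F\le2n$.

**Rounding.** We use repeated halving, as in [18]. When each block has a list of $n$ candidates, write $h_n=\|\frac1n\sum H_v(A)\|$, the sum being over all entries of all lists. Initially $h_n\le2$. The second component of $H_v$ shows that $\|\sum E_v(A)^2\|\le nbh_n$.

Split each list into pairs. For a pair $(A,A')$, let $D=H_v(A)-H_v(A')$, $E=E_v(A)$ and $E'=E_v(A')$. We have $\operatorname{rank}(E-E')\le4r$ and $E^2-E'^2=E(E-E')+(E-E')E'$, so $\operatorname{rank}D\le12r$. Since $\|E\|,\|E'\|\le b$,
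$$D^2\preceq2H_v(A)^2+2H_v(A')^2\preceq2\,I_2\otimes(E^2+E'^2).$$
Thus $\|\sum D^2\|\le2nbh_n$.

Apply Lemma 2.6 to all pairs of all blocks together. Keep $A$ when the sign is $+1$, and $A'$ otherwise. The average changes by $\frac1n\sum\pm D$, so
$$h_{n/2}\le h_n+200\sqrt{24rbh_n/n}\le\big(\sqrt{h_n}+500\sqrt{rb/n}\big)^2 .$$
Since $\sum_{j\ge1}2^{-j/2}<2.5$, repetition gives $\sqrt{h_1}\le\sqrt2+1250\sqrt{rb}$. One candidate remains in each block, and together they form a matrix $B\in\mathcal M$. The first component of $H_v$ gives $\|Z-B\|\le h_1=O(r^{3/2})$. ∎

## 3. Approximation by butterfly factors

### 3.1. Definition and properties of the butterfly structure

**Definition 3.1 (Butterfly structure [9, 23]).** Let $N=2^J$ and $S^{(\ell)}=I_{2^{\ell-1}}\otimes\mathbf 1_2\otimes I_{N/2^\ell}$. The class $\mathcal B$ consists of the products $X^{(1)}\cdots X^{(J)}$ with $\operatorname{supp}X^{(\ell)}\subseteq S^{(\ell)}$.

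Index rows and columns by bit strings $x,y\in\{0,1\}^J$. The factor $X^{(\ell)}$ only connects strings that agree outside bit $\ell$. Hence the product $B$ has entries
$$B[x,y]=\prod_{\ell=1}^JX^{(\ell)}[z_{\ell-1},z_\ell],\qquad z_\ell=(y_1,\dots,y_\ell,x_{\ell+1},\dots,x_J). \tag{3.1}$$

A *block of level $\ell$* is the set of positions $(x,y)$ with a given value of $z_\ell$. These blocks have size $2^\ell\times N/2^\ell$ and form a grid as in Definition 2.1. Let $\mathcal M_\ell(r)$ be the class of matrices whose level-$\ell$ blocks have rank at most $r$, and put
$$\mathcal B_r=\bigcap_{\ell=0}^J\mathcal M_\ell(r).$$
Membership in $\mathcal B_r$ is the *complementary low-rank property* [17] with rank $r$. By (3.1), $\mathcal B\subseteq\mathcal B_1$.

In particular, suppose $\operatorname{dist}(Z,\mathcal B)\le\varepsilon$. Theorem 2.3 at level $\lfloor J/2\rfloor$ then finds a matrix within $O(\varepsilon)$ of $Z$ that can be applied in $O(N^{3/2})$ operations. The remaining question is whether one can find such a matrix in $\mathcal B$, where the cost is $O(N\log N)$.

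### 3.2. Stability of the hierarchical method

We consider the method of [23] with the unbalanced tree and unit-norm left singular vectors. It attaches to each block $v$ a unit vector $u_v$ supported on the rows of $v$. At level $0$, these are the coordinate vectors.

At level $1\le\ell\le J-1$, the two row halves of $v$ lie in two blocks $v',v''$ of level $\ell-1$. Let $\Pi_v$ be the orthogonal projector onto $\operatorname{span}(u_{v'},u_{v''})$. Then $u_v$ is a leading left singular vector of $\Pi_vZ_v$, taken in that span.

Let $P_\ell$ be the linear map that multiplies each level-$\ell$ block on the left by $u_vu_v^*$. The output is $P_{J-1}(Z)\in\mathcal B$, and the cost is $O(N^2)$ [23].

**Theorem 3.2.** *Let $B$ be whichever of $P_{J-1}(Z)$ and $0$ is closer to $Z$. For every invertible $M\in\mathcal B$, with $\kappa=\|M\|\|M^{-1}\|$,*
$$\|Z-B\|\le13\,\kappa^2J\,\|Z-M\|.$$

The proof is in Appendix D. For the Hadamard matrix and the bit-reversed Fourier matrix, $\kappa=1$, so arbitrary noise is amplified by at most $13\log_2N$.

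### 3.3. Hardness of butterfly approximation

For a function $g=g(N)\ge1$, the *$g$-gap problem* takes a matrix $Z\in\{0,\pm1\}^{N\times N}$ and a positive integer $\varepsilon^2$. It asks to distinguish
$$\operatorname{dist}(Z,\mathcal B)\le\varepsilon\qquad\text{from}\qquad\operatorname{dist}(Z,\mathcal B_g)>g\,\varepsilon .$$
Any algorithm returning $B\in\mathcal B_g$ with $\|Z-B\|\le g\operatorname{dist}(Z,\mathcal B)$ solves this problem.

**Theorem 3.3.**

1. *For every constant $g$, the $g$-gap problem is NP-hard.*
2. *For $g=2^{(\log N)^{1-\eta}}$ with $0<\eta<1$, it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.*
3. *There is $c>0$ such that, for $g=N^{c/\log\log N}$, it has no polynomial-time algorithm unless 3SAT with $\nu$ variables can be solved in time $2^{o(\nu)}$.*

The proof first gives the same statements for the three-factor classes $\mathcal T$ and $\mathcal T_g$ defined below.

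### 3.4. Proof of hardness (Theorem 3.3)

The target will be an $m\times m$ array of copies of one matrix $Z_0$. Each copy may be approximated badly, provided that the errors cancel across copies. The operator-norm error therefore measures how cheaply $Z_0$ can be written as an average of structured matrices. With three factors, these structured matrices encode labellings of a constraint graph.

#### 3.4.1. From three factors to the butterfly structure

Consider matrices with rows $(i,u,\sigma)\in I\times U\times\Sigma$ and columns $(j,w,\tau)\in I\times W\times\Sigma'$. Let $\mathcal T$ be the class of those of the form
$$B[(i,u,\sigma),(j,w,\tau)]=\alpha_{ij}(u,\sigma)\,\mu_{ij}(u,w)\,\beta_{ij}(w,\tau). \tag{3.2}$$
This is a product of three factors with fixed supports, whose intermediate indices are $(i,j,u)$ and $(i,j,w)$.

A *left block* is obtained by fixing $(i,j,u)$, and a *right block* by fixing $(i,j,w)$. Let $\mathcal T_r^L$ and $\mathcal T_r^R$ be the classes whose left, respectively right, blocks have rank at most $r$. Put $\mathcal T_r=\mathcal T_r^L\cap\mathcal T_r^R$.

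**Lemma 3.4.** *Every such matrix $Z$ can be padded with zero rows and columns to a matrix $Z^\sharp$ of polynomial size $N=2^J$, so that*
$$\operatorname{dist}(Z^\sharp,\mathcal B)\le\operatorname{dist}(Z,\mathcal T),\qquad\operatorname{dist}(Z^\sharp,\mathcal B_r)\ge\operatorname{dist}(Z,\mathcal T_r),$$
$$\operatorname{dist}(Z^\sharp,\mathcal M_\ell(1))\le\max\{\operatorname{dist}(Z,\mathcal T_1^L),\operatorname{dist}(Z,\mathcal T_1^R)\}\quad\text{for all }\ell.$$
*If all index sets have power-of-two sizes, $N$ is the number of entries of $Z$.*

*Proof.* Encode the indices as bit strings. Split the $J$ positions into six segments, and place the rows and columns of $Z$ at
$$x=(0,\sigma,0,u,0,i),\qquad y=(j,0,w,0,\tau,0).$$
At the ends of the first five segments, $z_\ell$ equals
$$(j,\sigma,0,u,0,i),\ \ (j,0,0,u,0,i),\ \ (j,0,w,u,0,i),\ \ (j,0,w,0,0,i),\ \ (j,0,w,0,\tau,i).$$

By (3.1), every matrix with entries $\prod_{\ell=0}^Jf_\ell(z_\ell)$ belongs to $\mathcal B$. The factors in (3.2) are functions of the first, third and fifth strings. The padding is enforced through $f_0(x)$ and $f_J(y)$. This proves the first inequality.

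The second and fourth strings show that left and right blocks are submatrices of blocks of two fixed levels. Deleting the padding therefore maps $\mathcal B_r$ into $\mathcal T_r$. It does not increase the error, which proves the second inequality.

Finally, consider only unpadded positions. For $\ell$ in segment 1, $z_\ell$ determines the row, and in segment 6 it determines the column. In segments 2 and 3 it determines $(i,j,u)$, and in segments 4 and 5 it determines $(i,j,w)$. Hence, for each $\ell$, padding maps at least one of $\mathcal T_1^L,\mathcal T_1^R$ into $\mathcal M_\ell(1)$. ∎

#### 3.4.2. Encoding a constraint graph

**Definition 3.5.** A *constraint graph* $H$ is a biregular simple bipartite graph with vertex classes $U_0\times\Sigma$ and $W_0\times\Sigma'$, and edge set $\mathcal E$ with $|\mathcal E|\ge2$. A *labelling* selects one label for each element of $U_0$ and of $W_0$. It *satisfies* the edges whose two endpoints are selected. We write $\operatorname{val}(H)\ge1/|\mathcal E|$ for the largest fraction of edges satisfied by a labelling.

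**Proposition 3.6.** *Given $H$ and a power of two $q\ge2$, one can construct in time polynomial in $|\mathcal E|$ and $q$ a matrix $Z$ with entries in $\{0,\pm1\}$ and a positive integer $\varepsilon^2$, such that:*

(a) *if there are $q$ labellings that together satisfy every edge, then $\operatorname{dist}(Z,\mathcal T)\le\varepsilon$;*

(b) *if $|\Sigma|,|\Sigma'|\le q$, then $\operatorname{dist}(Z,\mathcal T_1^L)\le\varepsilon$ and $\operatorname{dist}(Z,\mathcal T_1^R)\le\varepsilon$;*

(c) *if $r\ge1$ is an integer with $8r^2\operatorname{val}(H)\le1$, then*
$$\operatorname{dist}(Z,\mathcal T_r)\ge\frac{\varepsilon}{6r\sqrt{q\operatorname{val}(H)}}.$$

We begin with the construction. Let $d,d',f$ be the least powers of two that are at least the left degree, the right degree and $|\mathcal E|^4$, respectively. Let $m=q^t$ be the least power of $q$ with $m\ge|\mathcal E|$.

For $k$ in the finite field $\mathbb F_f$, let $F_k=((-1)^{\operatorname{Tr}(kab)})_{a,b\in\mathbb F_f}$, where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. Then $F_kF_k^\top=fI$ for $k\ne0$, and $F_k\odot F_{k'}=F_{k+k'}$.

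Give the edges distinct nonzero elements $k_e\in\mathbb F_f$. Also give each edge columns $h_e,h'_e$ of the $\pm1$ Hadamard matrices of sizes $d,d'$. We require different $h_e$ for edges with a common left endpoint, and different $h'_e$ for edges with a common right endpoint. The sign matrix
$$V_e=h_e{h'_e}^{\top}\otimes F_{k_e}$$
has $f$ nonzero singular values, all equal to $\omega:=\sqrt{dd'f}$. Call its row and column index sets $A$ and $A'$.

Put $U=U_0\times A$, $W=W_0\times A'$ and $I=\mathbb F_q^t$. For an edge $e$ from $(u,\sigma_e)$ to $(w,\tau_e)$, let $C_e$ be the matrix indexed by $(U\times\Sigma)\times(W\times\Sigma')$ that equals $V_e$ on rows $((u,\cdot),\sigma_e)$ and columns $((w,\cdot),\tau_e)$, and vanishes elsewhere. Define
$$Z_0=\sum_eC_e,\qquad Z=\mathbf 1_m\otimes Z_0,\qquad\varepsilon=\omega\sqrt{qm}.$$

The $C_e$ have disjoint supports. By the choice of $h_e,h'_e$, they have mutually orthogonal column spaces and mutually orthogonal row spaces. Hence, for any $m\times m$ matrices $K_e$,
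$$\Big\|\sum_eK_e\otimes C_e\Big\|=\omega\max_e\|K_e\|. \tag{3.3}$$
Moreover, $Z$ has $\rho:=|\mathcal E|f$ nonzero singular values, all equal to $m\omega$, and at most $2m\rho$ rows.

The matrices $F_k$ ensure that linear combinations of labels gain little over actual labellings.

**Lemma 3.7.** *Every $B\in\mathcal T_r$ satisfies $|\langle Z,B\rangle|\le r\sqrt{2\operatorname{val}(H)}\,\|Z\|_F\|B\|_F$.*

*Proof.* Fix $(i,j)$ and let $B_{ij}$ be the corresponding part of $B$. The rank conditions give $B_{ij}=PB_{ij}Q$. Here $P$ is a direct sum, over $U$, of orthogonal projectors of rank at most $r$ on $\mathbb C^\Sigma$, and $Q$ is the analogous sum over $W$. Thus
$$|\langle Z_0,B_{ij}\rangle|\le\|PZ_0Q\|_F\|B_{ij}\|_F.$$

Choose orthonormal bases of the ranges of these projectors, padded with zero vectors. Then $\|PZ_0Q\|_F^2$ is a sum of $r^2$ expressions
$$\Phi=\sum_{u\in U_0,\,w\in W_0}\ \sum_{a\in A,\,a'\in A'}\Big|\sum_{e\in\mathcal E(u,w)}\xi_{u,a}(\sigma_e)\,\zeta_{w,a'}(\tau_e)\,V_e[a,a']\Big|^2 .$$
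Here $|\xi_{u,a}|,|\zeta_{w,a'}|\le1$, and $\mathcal E(u,w)$ is the set of edges between labels of $u$ and labels of $w$. Expand the square.

Set $p_u(\sigma)=|A|^{-1}\sum_a|\xi_{u,a}(\sigma)|^2$, and define $p_w(\tau)$ likewise. These nonnegative vectors have total mass at most one. The diagonal terms sum to
$$|A||A'|\sum_{u,w}\sum_{e\in\mathcal E(u,w)}p_u(\sigma_e)p_w(\tau_e)\le|A||A'||\mathcal E|\operatorname{val}(H),$$
as one sees by drawing labels independently from distributions that dominate $p_u$ and $p_w$.

The term of a pair $e\ne e'$ is the bilinear form of $V_e\odot V_{e'}$, evaluated at two vectors with entries of modulus at most one. Since $k_e+k_{e'}\ne0$, this matrix has norm $\omega$. The term therefore has modulus at most
$$\omega\sqrt{|A||A'|}=|A||A'|/\sqrt f.$$
There are at most $|\mathcal E|^2\le\sqrt f$ such pairs. Together they contribute at most $|A||A'|\le|A||A'||\mathcal E|\operatorname{val}(H)$.

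As $\|Z_0\|_F^2=|A||A'||\mathcal E|$, we get $\Phi\le2\operatorname{val}(H)\|Z_0\|_F^2$. Sum over $(i,j)$, using $\sum_{ij}\|B_{ij}\|_F\le m\|B\|_F$ and $\|Z\|_F=m\|Z_0\|_F$. ∎

*Proof of Proposition 3.6.* For $i,j\in\mathbb F_q^t$, let $\chi(i,j)=i_1+j_1+\sum_{s\ge2}i_sj_s$. For $\gamma\in\mathbb F_q$, let $K_\gamma$ be the indicator matrix of $\chi(i,j)=\gamma$.

Each row of $K_\gamma$ is the indicator of an affine hyperplane, which has $m/q$ points. Two distinct rows give disjoint hyperplanes if their indices differ only in the first coordinate. Otherwise the hyperplanes share $m/q^2$ points. With a suitable ordering of the rows, it follows that
$$(qK_\gamma-\mathbf 1_m)(qK_\gamma-\mathbf 1_m)^\top=qm\,I_m-m\,I_{m/q}\otimes\mathbf 1_q\preceq qm\,I_m .$$
By (3.3), for *any* map $\gamma:\mathcal E\to\mathbb F_q$, the matrix $B=\sum_eqK_{\gamma(e)}\otimes C_e$ satisfies $\|Z-B\|\le\varepsilon$. Its parts are
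$$B_{ij}=q\sum_{e:\,\gamma(e)=\chi(i,j)}C_e.$$

(a) Index the $q$ labellings by $\mathbb F_q$, and let $\gamma(e)$ be the index of one that satisfies $e$. Then $B_{ij}$ is supported on the rows and columns selected by a single labelling. So $B$ has the form (3.2), with indicator functions as $\alpha_{ij}$ and $\beta_{ij}$.

(b) Let $\gamma(e)$ encode the left label $\sigma_e$. Each left block of $B$ then has at most one nonzero row, so $B\in\mathcal T_1^L$. The other case is symmetric.

(c) Let $B\in\mathcal T_r$, and write $\|Z-B\|=\theta m\omega$. Since $Z$ has $\rho$ nonzero singular values, all equal to $m\omega$, we have $|\langle Z,Z-B\rangle|\le\theta\|Z\|_F^2$. Since there are at most $2m\rho$ rows, $\|Z-B\|_F\le\theta\sqrt{2m}\,\|Z\|_F$. Lemma 3.7 gives
$$1-\theta\le r\sqrt{2\operatorname{val}(H)}\,(1+\theta\sqrt{2m})\le\tfrac12+2r\theta\sqrt{m\operatorname{val}(H)} .$$
Because $m\operatorname{val}(H)\ge1$, we obtain $\theta\ge1/(6r\sqrt{m\operatorname{val}(H)})$. Multiplying by $m\omega$ proves the claim. ∎

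#### 3.4.3. The reduction

We use two published results.

**Fact 3.8.**

(i) [12] *For some $\delta>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a fraction $\delta$ of the edges monochromatic.*

(ii) [21] *For every $\delta'>0$ and $s$, there is $0<\beta<1$ with the following property. If a two-prover one-round game has at most $s$ answers per prover and value at most $1-\delta'$, then its $k$-fold parallel repetition has value at most $\beta^k$.*

*Proof of Theorem 3.3.* Let $G$ be a graph with $n$ vertices as in Fact 3.8(i). In the associated game, the first prover receives a random edge and answers with one of the six proper colourings of its endpoints. The second receives a random endpoint of that edge and answers with a colour. They win if they agree on that endpoint.

Define $H_k$ from the $k$-fold repetition. The sets $U_0,W_0$ are the questions, and $\Sigma,\Sigma'$ are the answers. The edges are the winning answer pairs of the possible question pairs. This graph is biregular, with degrees $2^k$ and $10^k$. There are $(5n)^k$ equally likely question pairs, each carrying $6^k$ edges. Hence $\operatorname{val}(H_k)$ is $6^{-k}$ times the value of the repeated game.

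Apply Proposition 3.6 with the power of two $q\in[6^k,2\cdot6^k)$, and then Lemma 3.4. This takes time $n^{O(k)}$, and $2^k\le N\le n^{O(k)}$.

Suppose $G$ has a proper 3-colouring. Permuting the three colours independently in each coordinate gives $6^k$ labellings. Together they satisfy every edge of $H_k$, because the colour permutations act transitively on the proper colourings of an edge of $G$. So $\operatorname{dist}(Z^\sharp,\mathcal B)\le\varepsilon$.

In the other case, the second prover's strategy in the base game leaves a fraction at least $\delta$ of the edges monochromatic. On each of these, the provers disagree at one endpoint at least. The base game thus has value at most $1-\delta/2$, and $q\operatorname{val}(H_k)\le2\beta^k$ for an absolute $\beta<1$.

Put $g_k=\beta^{-k/4}/3$. For integers $1\le r\le g_k$, Proposition 3.6(c) applies and yields
$$\operatorname{dist}(Z^\sharp,\mathcal B_r)\ge\frac{\varepsilon\,\beta^{-k/2}}{6\sqrt2\,g_k}>g_k\varepsilon .$$

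It remains to choose $k$. Graphs of bounded size are handled directly.

1. A large constant $k$ gives any constant gap in polynomial time.
2. For $k=\lceil(\log n)^{1/\eta}\rceil$, the reduction takes quasi-polynomial time. Also $(\log N)^{1-\eta}=o(k)$, so $g_k\ge2^{(\log N)^{1-\eta}}$ for large $n$.
3. The reduction from 3SAT behind Fact 3.8(i) gives $n\le\nu^a$ for a constant $a$. Take $k=\lceil n^{1/(2a)}\rceil$. Then $n^{O(k)}=2^{o(\nu)}$. Moreover $\log n=O(\log k)=O(\log\log N)$, so $k=\Omega(\log N/\log\log N)$ and $g_k\ge N^{c/\log\log N}$. ∎

### 3.5. Relation with the complementary low-rank property

In the Frobenius norm, the squared distance to the butterfly structure is at most the sum of the squared distances to the classes $\mathcal M_\ell(1)$ [16]; see also [20, Theorem 3.7]. This inequality underlies the known quasi-optimality results. Its operator-norm analogue fails by a polynomial factor, with no complexity assumption.

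**Theorem 3.9.** *For infinitely many $N$, there is an $N\times N$ matrix $Z$ with*
$$\operatorname{dist}(Z,\mathcal M_\ell(1))\le1\ \text{ for every }\ell,\qquad\operatorname{dist}(Z,\mathcal B)\ge\tfrac16N^{1/48}.$$

*Proof.* Let $q\ge4$ be a power of two. Take $|U_0|=|W_0|=1$ and $|\Sigma|=|\Sigma'|=q$, with all $q^2$ edges present. Then $\operatorname{val}(H)=q^{-2}$.

The construction has $d=d'=q$, $f=q^8$ and $m=q^2$. Its matrix is square of size $q^{12}$, so padding gives $N=q^{24}$. Proposition 3.6(b),(c) and Lemma 3.4 bound the distances to the $\mathcal M_\ell(1)$ above by $\varepsilon$, and the distance to $\mathcal B_1\supseteq\mathcal B$ below by $\varepsilon\sqrt q/6$. Divide the matrix by $\varepsilon$. ∎

## 4. Conclusion

In the operator norm, two-layer butterfly factorization admits a constant-factor algorithm, while three layers are already almost polynomially hard to approximate. The hierarchical method remains reliable near well-conditioned transforms. Three questions are left open.

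**Practical two-layer algorithms.** The constant in Theorem 2.3 is very large, and its running time is polynomial only for fixed $r$. We do not know whether a constant ratio is possible for unbounded ranks without enlarging the supports.

**The exact threshold for several layers.** A gap remains between the lower bound $N^{c/\log\log N}$ and the upper bound $O(\sqrt{N\log N})$.

**Other fast formats.** Theorem 3.3 concerns outputs with the complementary low-rank property. It leaves open whether some other circuit of size $N^{1+o(1)}$ can be found efficiently with an error close to $\operatorname{dist}(Z,\mathcal B)$.

## Appendix A. Proof of Lemma 2.5

We use the following theorem of Bienstock [5, Theorem 1.3], which builds on an algorithm of Barvinok. Consider a feasible minimization problem with a quadratic objective and a *fixed* number of quadratic inequality constraints, one of which is strictly convex. In time polynomial in the input size and $\log(1/\xi)$, one can find a point that violates each constraint by at most $\xi$, and whose objective exceeds the optimum by at most $\xi$.

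The case $r_v=0$ is trivial. Otherwise, expansion gives
$$\langle R,H_v(A)\rangle=\text{const}+\operatorname{Re}\langle F,A\rangle+\operatorname{tr}(\Phi AA^*)+\operatorname{tr}(\Psi A^*A)$$
for a computable matrix $F$ and computable Hermitian matrices $\Phi,\Psi$. Write $A=UV^*$, where $U,V$ have $r_v$ columns. Introduce Hermitian variables constrained by
$$G_1=U^*U,\quad G_2=V^*V,\quad G_3=U^*\Phi U,\quad G_4=V^*\Psi V.$$
These are at most $8r^2$ real quadratic inequalities. Up to a constant, the objective becomes
$$\operatorname{Re}\langle F,UV^*\rangle+\operatorname{tr}(G_3G_2)+\operatorname{tr}(G_4G_1),$$
and the distance constraint becomes
$$\operatorname{tr}(G_1G_2)-2\operatorname{Re}\langle T_v,UV^*\rangle+\|T_v\|_F^2\le8r.$$
Both are quadratic. Add a ball constraint on all variables, large enough to contain the variables arising from the SVD of every feasible $A'$. The problem is feasible, since $A'=T_v$ is allowed.

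Apply the theorem. The resulting $UV^*$ has rank at most $r_v$ regardless of $\xi$. All variables are bounded, so a tolerance with polynomially many bits gives both the bound $9r$ and the accuracy $\eta$. ∎

## Appendix B. Proof of Lemma 2.6

Let the matrices have size $d$, and normalize $\|\sum D_i^2\|=1$. Replace $D_i$ by $D_i\oplus(-D_i)$, which has rank at most $K=2k$. It now suffices to bound the largest eigenvalue of a signed sum.

Spectral decomposition gives *terms* $\alpha$, each with an owner $i(\alpha)$, a sign $e_\alpha$ and a vector $v_\alpha$, such that
$$D_i=\sum_{i(\alpha)=i}e_\alpha v_\alpha v_\alpha^*,\qquad\sum_\alpha|v_\alpha|^2v_\alpha v_\alpha^*\preceq I.$$
Each $i$ owns at most $K$ terms, and $|v_\alpha|\le1$. Delete the terms with $|v_\alpha|^2<1/(Kn)$. This changes any signed sum by at most $1$ in norm. For a vector $x$ indexed by owners, write $x_\alpha=x_{i(\alpha)}$.

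**States and potential.** Let $c=1024K$ and $t=4\sqrt c$. For $x\in[-1,1]^n$ and real numbers $y_\alpha$, define
$$G=\Big(tI-\sum_\alpha y_\alpha v_\alpha v_\alpha^*\Big)^{-1},\qquad G_{\alpha\beta}=v_\alpha^*Gv_\beta,\qquad g_\alpha=G_{\alpha\alpha},$$
$$\psi_\alpha=2-x_\alpha^2,\qquad s_\alpha=y_\alpha-e_\alpha x_\alpha-c\psi_\alpha g_\alpha .$$
A term is *active* if $|x_\alpha|<1$ and $y_\alpha<1$. An owner is *live* if it has an active term. We call $(x,y)$ a *state* if $G\succ0$, $y_\alpha\ge e_\alpha x_\alpha$ for all terms, and $s_\alpha>0$ for all active terms. Its potential is
$$F=\operatorname{tr}G+\sum_{\alpha\text{ active}}1/s_\alpha .$$

It suffices to reach a state with no active term. Indeed, any owner with $|x_i|<1$ then has $y_\alpha\ge1$ for all its terms, so we may set $x_i=1$. The resulting signs satisfy
$$\sum_\alpha e_\alpha x_\alpha v_\alpha v_\alpha^*\preceq\sum_\alpha y_\alpha v_\alpha v_\alpha^*\prec tI,$$
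and $t+1\le200\sqrt k$.

Start from $x=0$ and $y_\alpha=2\sqrt c\,|v_\alpha|^2$. Then $0\prec G\preceq I/(2\sqrt c)$ and $s_\alpha\ge\sqrt c\,|v_\alpha|^2$. This is a state with $F\le F_0:=2d+(Kn)^2$.

**A descent direction.** Consider a state with $L\ge1$ live owners. From now on, sums run over active terms, and only live $x_i$ and active $y_\alpha$ vary.

For active terms, $s_\alpha+c\psi_\alpha g_\alpha<2$. Hence
$$p_\alpha:=s_\alpha^{-2}>\tfrac14,\qquad c\psi_\alpha g_\alpha<2. \tag{B.1}$$
All terms have $y_\alpha\ge-1$, so $G^{-1}\preceq(t+Kn)I$. Thus
$$w_\alpha:=p_\alpha g_\alpha\ge w_0:=\frac1{4Kn(t+Kn)}.$$

*We claim that either some $\partial F/\partial y_\beta$ exceeds $1/4$, or the Hessian of $F$ has an eigenvalue at most $-w_0$.*

Put $P=G(I+c\sum\psi_\alpha p_\alpha v_\alpha v_\alpha^*)G$ and $P_\beta=v_\beta^*Pv_\beta$. Differentiation gives $\partial F/\partial y_\beta=P_\beta-p_\beta$. If the first alternative fails, then
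$$c\sum_\alpha p_\alpha|G_{\alpha\beta}|^2\le P_\beta\le2p_\beta. \tag{B.2}$$

Let a dot denote differentiation along a direction $(h,z)$ in the variables $(x,y)$. With $Y=\sum z_\beta v_\beta v_\beta^*$, we have $\dot G=GYG$, $\ddot G=2GYGYG$ and $\dot g_\alpha=\sum_\beta|G_{\alpha\beta}|^2z_\beta$. Write $\|z\|_w^2=\sum w_\alpha z_\alpha^2$ and $\|h\|_w^2=\sum w_\alpha h_\alpha^2$. Consider the positive semidefinite form
$$Q(z)=\operatorname{tr}(PYGY)+c\sum_\alpha p_\alpha\dot g_\alpha^2/g_\alpha .$$
By $|G_{\alpha\beta}|^2\le g_\alpha g_\beta$ and (B.2), its coefficient of $z_\beta^2$ is
$$P_\beta g_\beta+c\sum_\alpha p_\alpha|G_{\alpha\beta}|^4/g_\alpha\le2P_\beta g_\beta\le4w_\beta .$$
Relative to $\|\cdot\|_w$, the form $Q$ therefore has trace at most $4KL$. Fewer than $L$ of its eigenvalues exceed $4K$.

The equations $\dot s_\alpha=0$ read
$$z_\alpha=(e_\alpha-2cx_\alpha g_\alpha)h_\alpha+c\psi_\alpha\dot g_\alpha . \tag{B.3}$$
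Their solution space has dimension at least $L$. It thus contains a nonzero $(h,z)$ with $Q(z)\le4K\|z\|_w^2$.

By (B.1), the coefficient of $h_\alpha$ in (B.3) has modulus at most $5$. The last term has squared $w$-norm
$$\sum_\alpha(c\psi_\alpha g_\alpha)^2p_\alpha\dot g_\alpha^2/g_\alpha\le4Q(z)/c\le\|z\|_w^2/64 .$$
Hence $\|z\|_w\le6\|h\|_w$. In particular $h\ne0$ and $Q(z)\le144K\|h\|_w^2$.

Since $\dot s_\alpha=0$, we have $\ddot F=\operatorname{tr}\ddot G-\sum p_\alpha\ddot s_\alpha$, that is,
$$\ddot F=2\operatorname{tr}(PYGY)-2c\|h\|_w^2-4c\sum_\alpha p_\alpha x_\alpha h_\alpha\dot g_\alpha .$$
By Cauchy–Schwarz, the last term is at most $4\|h\|_w\sqrt{cQ(z)}\le\frac c2\|h\|_w^2+8Q(z)$. Therefore
$$\ddot F\le10Q(z)-\tfrac32c\|h\|_w^2\le-96K\|h\|_w^2.$$
As $|h|^2+|z|^2\le37\|h\|_w^2/w_0$, the claim follows.

**Running time.** At a state with $F\le F_0$, we have $\|G\|\le F_0$ and $s_\alpha\ge1/F_0$ for active terms. Keep the active set fixed. There is then $\Gamma\ge1$, polynomial in $n,d,K$, such that within distance $1/\Gamma$:

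- $0\prec G\preceq2F_0I$, and $s_\alpha\ge1/(2F_0)$ for active terms;
- the second and third derivatives of $F$ along unit directions are at most $\Gamma$ in modulus.

Compute a unit direction given by the claim, oriented so that the first derivative is nonpositive. By Taylor's formula, a step of length $\tau\le w_0/\Gamma$ decreases $F$ by at least $w_0\tau^2/3$. Take $\tau=w_0/\Gamma$, stopping earlier if a term becomes inactive. Removing such a term only decreases $F$.

The result is again a state. Terms that were active still have $s_\alpha>0$, and every other term has either $y_\alpha\ge1$ or an owner that did not move. Inactive terms stay inactive, so there are at most $Kn$ shortened steps. Since $F\ge0$, there are at most $3F_0\Gamma^2/w_0^3$ full steps. ∎

## Appendix C. Proof of Theorem 2.4

Assume (2.1). We obtain the error $1+5\delta$, which suffices after rescaling $\delta$.

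**Relaxation.** Solve the following semidefinite program in a matrix $X$ and Hermitian matrices $P_v,Q_v,F_v,G_v$:
$$\|Z-X\|\le1,\qquad0\preceq P_v,Q_v\preceq I,\qquad\operatorname{tr}P_v,\ \operatorname{tr}Q_v\le r_v,$$
$$\begin{pmatrix}F_v&X_v\\X_v^*&Q_v\end{pmatrix}\succeq0,\qquad\begin{pmatrix}P_v&X_v\\X_v^*&G_v\end{pmatrix}\succeq0,\qquad\sum_jL_{ij}\preceq I,\qquad\sum_iR_{ij}\preceq I,$$
where
$$L_v=Z_vZ_v^*-Z_vX_v^*-X_vZ_v^*+F_v,\qquad R_v=Z_v^*Z_v-Z_v^*X_v-X_v^*Z_v+G_v.$$
It is feasible: take $X=M$, $F_v=M_vM_v^*$ and $G_v=M_v^*M_v$, and let $P_v,Q_v$ project onto the ranges of $M_v,M_v^*$.

**Decomposition of one block.** Drop the subscript $v$, including from $r_v$. The first block inequality gives $X=KQ^{1/2}$ with $KK^*\preceq F$. Let $\Pi$ be the spectral projector of $Q$ onto $[0,1/2]$. Then
$$L\succeq F-XX^*\succeq K(I-Q)K^*\succeq\tfrac12K\Pi K^* .$$
A symmetric inequality holds for $R$.

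Add $I/N$ to $L$ and $R$, and round their eigenvalues up to powers of two. Each now has $O(\log N)$ distinct eigenvalues, and the sums in the program are at most $4I$.

The matrix $X_1=X\Pi=K\Pi Q^{1/2}$ satisfies
$$\|L^{-1/2}X_1\|_F^2\le2r,\qquad \operatorname{rank}(X-X_1)\le2r.$$
Symmetrically, there is $X_2$ with $\|X_2R^{-1/2}\|_F^2\le2r$ and $\operatorname{rank}(X-X_2)\le2r$.

Work in eigenbases of $L$ and $R$, with eigenvalues $\lambda_a$ and $\rho_b$. Let $X'$ take its $(a,b)$ entry from $X_1$ if $\lambda_a\le\rho_b$, and from $X_2$ otherwise. On the rows with a given $\lambda_a$, the matrix $X-X'$ has rank at most $4r$. Hence $\operatorname{rank}(X-X')=O(r\log N)$. Moreover,
$$\sum_{a,b}\frac{|X'_{ab}|^2}{\min(\lambda_a,\rho_b)}\le4r.$$

Take an SVD $L^{-1/2}X'R^{-1/2}=\sum s_ka_kb_k^*$, and put $u_k=L^{1/2}a_k$ and $w_k=R^{1/2}b_k$. Then $X'=\sum s_ku_kw_k^*$, with $\sum u_ku_k^*\preceq L$ and $\sum w_kw_k^*\preceq R$. Also,
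$$\sum_k s_k^2(|u_k|^2+|w_k|^2)=\|X'R^{-1/2}\|_F^2+\|L^{-1/2}X'\|_F^2\le8r .$$

**Sampling.** Extend all vectors by zero. Summed over all blocks, $\sum u_ku_k^*\preceq4I$ and $\sum w_kw_k^*\preceq4I$. Discarding all terms with $s_k\le\delta$ therefore costs at most $4\delta$.

Let $\Theta=27\delta^{-2}\ln(2N)$. Keep each remaining term independently with probability
$$\pi_k=\min\{1,\Theta s_k^2(|u_k|^2+|w_k|^2)\},$$
and multiply it by $1/\pi_k$ if it is kept.

We use the matrix Bernstein inequality [22]. If $Y_k$ are independent centred $N\times N$ matrices with $\|Y_k\|\le a$, and both $\|\sum\mathbb EY_kY_k^*\|$ and $\|\sum\mathbb EY_k^*Y_k\|$ are at most $V$, then
$$\Pr\Big(\Big\|\sum Y_k\Big\|\ge\delta\Big)\le2N\exp\Big(-\frac{\delta^2}{2V+2a\delta/3}\Big).$$
Our sampling errors vanish when $\pi_k=1$, and otherwise satisfy these hypotheses with $a=1/(2\Theta\delta)$ and $V=4/\Theta$. The failure probability is at most $(2N)^{-2}$.

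The expected number of terms kept in block $v$ is at most $8r_v\Theta$. By the Chernoff bound, for $r_v\ge1$ this number exceeds $16r_v\Theta$ with probability at most $e^{-8\Theta/3}$. A union bound covers all blocks.

Return, in each block, $X-X'$ plus the kept terms. With probability at least $1/2$, the ranks are as claimed and the error is at most $1+5\delta$. ∎

## Appendix D. Proof of Theorem 3.2

Put $\varepsilon=\|Z-M\|$ and $\sigma=1/\|M^{-1}\|$. If $\|M\|<12\kappa^2J\varepsilon$, the zero matrix satisfies the bound. We may thus assume
$$12\kappa^2J\varepsilon\le\|M\|=\kappa\sigma. \tag{D.1}$$

Write each block of $M$ as $M_v=m_vw_v^*$ with $|w_v|=1$. Extend all vectors by zero. Let $L_\ell$ have columns $u_v$ and let $R_\ell$ have rows $w_v^*$, for $v$ of level $\ell$.

**The true right factors are bounded.** Restrict $M$ to one column group of level $\ell$. The singular values of this restriction lie in $[\sigma,\|M\|]$. Its $N/2^\ell$ vectors $m_v$ have disjoint supports, so it has the same singular values as the *square* matrix with rows $|m_v|w_v^*$. Consequently
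$$|m_v|\ge\sigma,\qquad\|R_\ell\|\le\kappa .$$

**One step.** On a block $v$ of level $\ell$, the difference $P_{\ell-1}(M)-P_\ell(M)$ equals $n_vw_v^*$, where $n_v=(\Pi_v-u_vu_v^*)m_v$. The matrix $\Pi_vZ_v$ is within $\varepsilon$ of a matrix of rank at most one. Hence $\|(\Pi_v-u_vu_v^*)Z_v\|\le\varepsilon$, and $|n_v|\le2\varepsilon$.

Since $n_v\in\operatorname{span}(u_{v'},u_{v''})$, we obtain
$$P_{\ell-1}(M)-P_\ell(M)=L_{\ell-1}Y_\ell R_\ell . \tag{D.2}$$
Here $Y_\ell$ has support in $S^{(\ell)}$ and columns of norm at most $2\varepsilon$. Up to permutation it is a direct sum of $2\times2$ matrices, so $\|Y_\ell\|\le3\varepsilon$.

**The computed left factors are bounded.** Let $\theta_\ell$ be the maximum of $|(I-u_vu_v^*)m_v|/|m_v|$ over level $\ell$. Then $\theta_0=0$. The two halves of $m_v$ are multiples of $m_{v'}$ and $m_{v''}$. By Pythagoras' theorem,
$$\theta_\ell^2\le\theta_{\ell-1}^2+4\varepsilon^2/\sigma^2.$$
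With (D.1), this gives $\theta_\ell^2\le1/36$, and hence $|u_v^*m_v|\ge\sigma/2$.

On one row group, $P_\ell(M)=\sum_v(u_v^*m_v)\,u_vw_v^*$, and these $w_v$ are orthonormal. Different row groups have disjoint supports. Therefore
$$\|L_\ell\|\le2\|P_\ell(M)\|/\sigma. \tag{D.3}$$

**Induction.** We show that $\|P_\ell(M)-M\|\le12\kappa^2\ell\varepsilon$ for $0\le\ell\le J-1$. This holds for $\ell=0$. If it holds at level $\ell$, then (D.1) and (D.3) give $\|L_\ell\|\le4\kappa$. By (D.2), the next step adds at most $4\kappa\cdot3\varepsilon\cdot\kappa$.

Finally, $P_{J-1}(Z-M)=L_{J-1}Y$, where $Y$ has support in $S^{(J)}$ and rows of norm at most $\varepsilon$. This matrix has norm at most $4\kappa\sqrt2\,\varepsilon\le6\kappa\varepsilon$. Altogether,
$$\|Z-P_{J-1}(Z)\|\le\varepsilon+12\kappa^2(J-1)\varepsilon+6\kappa\varepsilon\le12\kappa^2J\varepsilon .\qquad∎$$
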